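\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\bs}{\boldsymbol}
\newcommand{\e}{\underline{\bs{\epsilon}}}
\newcommand{\Id}{\underline{\bs{I}}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\pd}{\partial}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wb}{\mathrm{wb}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{eg}[theorem]{Example}

\begin{document}

\title[Preconditioning of isotropic multiphase systems]{A parameter-robust preconditioner of linear cost for symmetric isotropic multiphase systems with piecewise constant coefficients}
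\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parameter-robust preconditioners for Biot's model and its relatives have been derived one model, and one set of boundary conditions, at a time. We give one construction for a whole class of symmetric isotropic systems. Each subdomain of a fixed polyhedral partition, in two or three dimensions, may carry any number of elastic, viscous or Darcy phases and diffusing pressures, coupled by constant positive semidefinite matrices. Each face may carry any symmetric monotone linear law with constant coefficients, and tangential diffusion. We assume that every combination of phases has shear stiffness or drag, and that the discrete system is nonsingular. For Taylor--Hood elements with traction multipliers, on uniform refinements of a suitable coarse mesh, the condition number is bounded by a constant that depends only on the partition and the coarse mesh. It does not depend on the mesh size, the coefficient matrices, the interface and boundary laws, or the number of fields. Setup and application both have a cost proportional to the number of mesh vertices. The class includes multiple-network poroelasticity, the Biot--Brinkman, Stokes--Darcy and Stokes--Biot systems, and poroelastic media with fluid-filled fractures.
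\end{abstract}

\maketitle

\section{Introduction}
One implicit time step of Biot's consolidation model is a static system for the displacement $\bs u$ of a porous solid and the pressure $p$ in its pores. With the total pressure $\pi=-\lambda\div\bs u+\alpha p$ of \cite{LMW,OR} as a third unknown, it reads
\begin{equation}\label{eq:model}
\begin{split}
-\div\big(M\e(\bs u)-\pi\Id\big)+D\bs u&=\bs f,\\
\begin{pmatrix}-\div\bs u\\ \div(K\nabla p)\end{pmatrix}-S\begin{pmatrix}\pi\\ p\end{pmatrix}&=g .
\end{split}
\end{equation}
Here $\e$ is the symmetric gradient, $M=2\mu$, $D=0$, $K=\Delta t\,\kappa$, and $S$ is the matrix of the form $\lambda^{-1}(\pi-\alpha p)^2+s_0p^2$. The parameters are the Lam\'e coefficients $\mu,\lambda$, the Biot--Willis constant $\alpha$, the storage coefficient $s_0$, the conductivity $\kappa$ and the time step $\Delta t$. Lee, Mardal and Winther \cite{LMW} found a block diagonal preconditioner for this system which is built from solvers for scalar problems. It is robust in the parameters and the mesh size when $\mu$ has a uniform scale, $\lambda\gtrsim\mu$ and $s_0\sim\alpha^2/\lambda$.

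Many other models have the form \eqref{eq:model}, once $\bs u$, $\pi$ and $p$ are lists of fields and $M,D,S,K$ are positive semidefinite matrices acting on these lists. Applications also join different models along interfaces. Robust preconditioners have been found for a number of such problems. Examples are multiple-network poroelasticity \cite{HKLP,PLTMR}, the Biot--Brinkman system \cite{HKKLMR}, the Stokes--Darcy system \cite{HKM,BKKM}, the Stokes--Biot system \cite{BHKMR}, and elliptic problems coupled by interface penalties \cite{BHKMZ}.

Each of these results needs its own norms, and the norms depend on the boundary conditions. In \cite{PLTMR} all network pressures vanish on the whole boundary. In \cite{HKKLMR} the solid is clamped, the fluids satisfy slip conditions, and one block of the preconditioner is a coupled problem for all the fluxes. In \cite{BHKMR} the preconditioner contains a fractional interface operator, and the analysis requires the interface to stay away from the traction boundaries. The abstract theory \cite{MW,Z} describes robust norms in terms of Schur complements, but gives no cheap way to invert them. It is therefore natural to ask whether every system of the form \eqref{eq:model}, with every symmetric monotone coupling law, has a robust preconditioner of optimal cost.

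The purpose of this paper is to show that it does, if the coefficients are constant on the subdomains and faces of a fixed polyhedral partition. We assume that $M+D$ is positive definite and that the discrete system is nonsingular. The meshes are uniform refinements of a coarse mesh satisfying condition (M) below, and the discretization uses Taylor--Hood elements with multipliers for the tractions. Our main result, Theorem~\ref{thm:main}, gives a block diagonal preconditioner whose condition number bound depends only on the partition and the coarse mesh. With $N$ mesh vertices and at most $m$ fields per subdomain or face, it is set up in $O(m^3N)$ and applied in $O(m^2N)$ arithmetic operations. No relation between the coefficients is assumed, either within a subdomain or between neighbours. Faces with different laws may meet in any way, and the bounds contain no logarithmic factors. We know of no earlier result of this generality.

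There are three steps. First, each phase gets its own total pressure and its own traction. All couplings other than $M$ and $D$ then lie in one semidefinite block, and the off-diagonal block has no parameters. Second, one auxiliary pressure per phase turns the Schur complement into scalar reaction--diffusion problems and a problem on the skeleton of the partition. This pressure takes over the role of the mean value of the total pressure in \cite{LMW}. Third, we construct one parameter-free decomposition of functions on the skeleton which is stable in all the norms that occur there. It reduces the skeleton problem to small matrices and one dense problem along the edges, of size $O(mN^{1/3})$.

Several of the tools are known. Diagonalization by congruence was used for poroelasticity in \cite{PLTMR}. For one field with no-slip conditions, the auxiliary pressure gives the sum norm behind the Cahouet--Chabard preconditioner \cite{CC,MSW}. Boundary multipliers go back to \cite{Ba}. Multilevel extensions \cite{HLMN} and wire basket spaces \cite{TW} come from domain decomposition, and the estimates of Lemma~\ref{lem:atoms} are of a type familiar for wavelets \cite{Da}. It is also classical that a decomposition which is stable in several energies is stable in their weighted sums; see \cite{Bh} for a recent study on a fixed discretization. The new parts are the reduction of the whole class to one skeleton form, and the optimal preconditioner for that form. In one respect \cite{LMW} is more general, since its stability theorem allows $\lambda$ and a tensor $\kappa$ to vary arbitrarily in space.

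Section 2 fixes notation and recalls the preconditioners used as building blocks. Section 3 gives the formulation and identifies its norms. Section 4 treats the discretization and states the main theorem. The skeleton block is constructed in Section 5, and Section 6 applies the result to specific models.

\section{Preliminaries}
Let $\Omega_j$ be finitely many disjoint, bounded, connected Lipschitz polyhedra in $\R^n$, $n=2,3$, with boundaries $\Gamma_j$ and outer normals $\bs n_j$. The skeleton $\bigcup_j\Gamma_j$ is divided into finitely many disjoint faces $F$. A face is a flat, relatively open, connected Lipschitz polygon (an interval if $n=2$), and each $\Gamma_j$ is a union of closed faces. A face thus belongs to one or two subdomains.

Let $\cT_0$ be a conforming simplicial mesh which resolves the subdomains and the faces. Let $\cT_k$ be its shape regular uniform refinements, and put $h_k=2^{-k}$. The computational mesh is $\cT_J$. It has $N\sim h^{-n}$ vertices, where $h=h_J$. We write $Q_k(G)$ for the continuous piecewise linear functions on $G=\Omega_j$, $\Gamma_j$ or $F$, and $Q_h=Q_J$. The hat function of a vertex $x$, on the level under discussion, is $\phi_x$. We assume throughout:
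\begin{itemize}
\item[(M)] On every level, each simplex of $\Omega_j$ has a vertex in the open set $\Omega_j$, and each facet of a face $F$ has a vertex in the relatively open set $F$. No nonzero affine function on $F$ is $L^2$-orthogonal to $Q_0(F)\cap H^1_0(F)$.
\end{itemize}
The first part holds after one barycentric subdivision and is inherited under uniform refinement. The second holds after finitely many further refinements.

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the partition and on $\cT_0$, and $A\sim B$ if also $B\lesssim A$. The same convention applies to $O(\cdot)$. When one subdomain is considered we drop $j$. The $L^2$ products and norms are $(\cdot,\cdot)$, $\|\cdot\|$ on $\Omega$ and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_\Gamma$ on $\Gamma$. For $g\in H^{1/2}(\Gamma)$ and $\kappa,\gamma\ge0$ let
\[
|g|_{1/2}=\min\{\|\nabla z\|:z|_\Gamma=g\},\qquad
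\|g\|_{[\kappa,\gamma]}^2=\kappa|g|_{1/2}^2+\gamma\|g\|_\Gamma^2 .
\]
Thus $|g|_{1/2}$ is equivalent to the $H^{1/2}(\Gamma)$ norm modulo constants. For $\gamma>0$ the dual norm with respect to $\langle\cdot,\cdot\rangle$ is $\|\cdot\|_{[\kappa,\gamma]^*}$. We use the standard inequalities
\begin{equation}\label{eq:trace}
\ell\|z\|_\Gamma^2\lesssim\|z\|^2+\ell^2\|\nabla z\|^2,\qquad
\|z\|_{L^2(\Omega^\ell)}^2\lesssim\ell\|z\|_\Gamma^2+\ell^2\|\nabla z\|^2
\end{equation}
for $z\in H^1(\Omega)$ and $0<\ell\le1$. Here $\Omega^\ell$ is the boundary strip whose width is a fixed multiple of $\ell$. Korn's inequality says that $\|\bs v-\bs\rho\|_{H^1}\lesssim\|\e(\bs v)\|$, where $\bs\rho$ is the $L^2$ projection of $\bs v$ onto the space $\mathrm{RM}$ of rigid motions.

\subsection{Preconditioning in parameter-dependent norms}
A symmetric positive definite map $B:X^*\to X$ will be called a \emph{preconditioner for} a quadratic form $e$ on $X$ if $(B^{-1}x)(x)\sim e(x)$. Suppose that a symmetric operator $\cA:X\to X^*$ and its inverse have norms $\lesssim1$, and that $\cB$ is a preconditioner for $\|\cdot\|_X^2$. Then the spectral condition number satisfies $\cond(\cB\cA)\lesssim1$, and the minimum residual method converges at a uniform rate \cite{MW}.

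Let $\cR:\hat X\to X$ be a linear surjection between finite dimensional spaces, and let $\hat B$ be symmetric positive definite. Then $B=\cR\hat B\cR^*$ satisfies
\begin{equation}\label{eq:aux}
(B^{-1}x)(x)=\min_{\cR\hat x=x}(\hat B^{-1}\hat x)(\hat x),
\end{equation}
with minimizer $\hat x=\hat B\cR^*B^{-1}x$. This is the usual identity behind additive Schwarz and auxiliary space methods.

\begin{eg}\label{eg:scalar}
Let $e_{\kappa,s}(z)=\kappa\|\nabla z\|^2+s\|z\|^2$, with $\kappa,s\ge0$ and $\kappa+s>0$. On $Q_h(\Omega)\cap H^1_0$ this form has a preconditioner $B^D_{\kappa,s}$ of cost $O(N)$, with constants independent of $\kappa$, $s$ and $h$. The same holds on $Q_h(\Omega)$ if $s\ge\kappa$. One can take the BPX operator without the levels coarser than $\max(h,\sqrt{\kappa/s})$; see \cite{Os,BPV}. Continuous piecewise quadratics on $\cT_J$ have the same nodes as $Q_{J+1}$, with equivalent $L^2$ norms and $H^1$ seminorms. So for $s\ge\kappa$ we also have such a preconditioner $B^N_{\kappa,s}$ for piecewise quadratic vector fields without boundary conditions, acting componentwise. These are the only elliptic solvers we need.
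\end{eg}

\begin{eg}\label{eg:vector}
For $\mu,d>0$ put $\|\bs v\|_{\mu,d}^2=\mu\|\e(\bs v)\|^2+d\|\bs v\|^2$. Then
\begin{equation}\label{eq:korn}
\|\bs v\|_{\mu,d}^2\sim\min_{\bs\rho\in\mathrm{RM}}\big\{e_{\mu,\mu+d}(\bs v-\bs\rho)+d\|\bs\rho\|^2\big\},\qquad \bs v\in\bs H^1(\Omega).
\end{equation}
One direction is the triangle inequality. The other follows from Korn's inequality, with $\bs\rho$ the $L^2$ projection. Let $(\bs\rho_a)$ be an $L^2$-orthonormal basis of $\mathrm{RM}$. By \eqref{eq:aux},
\[
B^V_{\mu,d}f=B^N_{\mu,\mu+d}f+d^{-1}\textstyle\sum_af(\bs\rho_a)\bs\rho_a
\]
is a preconditioner for $\|\cdot\|_{\mu,d}^2$ on piecewise quadratic fields.
\end{eg}

\subsection{Parameter reduction by congruence}\label{sec:congr}
If two symmetric positive semidefinite matrices have a positive definite sum, there is a basis in which both quadratic forms are diagonal. Indeed, one can diagonalize the first in the inner product given by the sum. We will use this twice in each subdomain.

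Costs are counted in exact arithmetic. The eigendecomposition of a symmetric matrix of size $O(m)$ is counted as $O(m^3)$ operations, and only $O(1)$ of these are needed.

\section{Parameter-robust stability of the continuous systems}

\subsection{Difficulties with several fields and interfaces}
Congruence does not extend to three matrices. Consider two pressures with conductivity form $p_1^2$, storage form $p_2^2$, and boundary exchange form $(p_1-p_2)^2$. The kernels are three distinct lines, so there is no basis in which each form is even equivalent to a diagonal one. A general coupled problem has four matrices per subdomain, and more on each face.

A second difficulty appears if interface conditions are built into the space or the energy of the vector fields. The dual norm of the divergence then depends on these conditions and on how the faces meet, and it must be identified anew in each case. We avoid this by leaving the vector fields unconstrained.

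\subsection{A formulation with total pressures and tractions}
In $\Omega_j$ there is a list $\bs u_j$ of vector fields, called phases. Each phase has a total pressure in $\Omega_j$ and a traction on $\Gamma_j$, and these form the lists $\pi_j$ and $\bs\sigma_j$. There is also a list $p_j$ of scalar potentials in $\Omega_j$, and a list $q_F$ of scalar potentials on each face. The lists have length at most $m$, and any of them may be empty. On a face we collect the unknowns in one vector,
\[
\xi_F=\big((\bs\sigma_j|_F,\;p_j|_F)_{j:\,F\subset\Gamma_j},\;q_F\big).
\]

Let $\bs V$ be the product of one copy of $\bs H^1(\Omega_j)$ for each phase. For each face fix a subspace $W_F$ of the space in which $\xi_F$ takes values. Fix also any homogeneous linear \emph{junction conditions} involving only the restrictions $\xi_F|_{\pd F}$; these may link different faces. Let $Y$ consist of all $y=(\pi,p,\bs\sigma,q)$ which are Lipschitz continuous on each subdomain or face, satisfy the junction conditions, and have $\xi_F(x)\in W_F$ for all $x\in F$. Define
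\begin{align*}
a(\bs u,\bs v)&=\sum_j(M_j\e(\bs u_j),\e(\bs v_j))+(D_j\bs u_j,\bs v_j),\\
b(\bs v,y)&=\sum_j-(\pi_j,\div\bs v_j)+\langle\bs\sigma_j,\bs v_j\rangle,\\
c(y,y)&=\sum_j\Big(S_j\binom{\pi_j}{p_j},\binom{\pi_j}{p_j}\Big)+(K_j\nabla p_j,\nabla p_j)+\sum_Fc_F(\xi_F),\\
c_F(\xi)&=\int_F C_F\xi\cdot\xi+H_F\nabla_F\xi:\nabla_F\xi ,
\end{align*}
where $\nabla_F$ is the tangential gradient and all matrices act on the list index. Our assumption on the coefficients is
\begin{equation}\label{eq:data}
\begin{gathered}
M_j,\,D_j,\,S_j,\,K_j,\,C_F,\,H_F\ \text{ are constant, symmetric and positive semidefinite,}\\
M_j+D_j\ \text{ is positive definite.}
\end{gathered}
\end{equation}
The problem, with operator $\cA$, is
\begin{equation}\label{eq:weak}
\begin{aligned}
a(\bs u,\bs v)+b(\bs v,y)&=f(\bs v),&&\bs v\in\bs V,\\
b(\bs u,y')-c(y,y')&=g(y'),&&y'\in Y.
\end{aligned}
\end{equation}

\begin{rmk}
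For volume loads, a smooth solution satisfies \eqref{eq:model} in each subdomain, and $\bs\sigma_j=-(M_j\e(\bs u_j)-\pi_j\Id)\bs n_j$. Let $\xi_F^*$ be the vector with $\bs u_j$, $-K_j\nabla p_j\cdot\bs n_j$ and $0$ in the places of $\bs\sigma_j$, $p_j$ and $q_F$. The law on $F$ is
\[
\xi_F\in W_F,\qquad \xi_F^*-C_F\xi_F+H_F\Delta_F\xi_F\perp W_F .
\]
For $H_F=0$ this is the general form of a self-adjoint monotone linear relation between the forces $\xi_F$ and the displacements and fluxes $\xi_F^*$.
\end{rmk}

A change of basis for the phases of $\Omega_j$, with the dual change for $\pi_j$ and $\bs\sigma_j$, leaves $b$ unchanged and preserves our assumptions. By Section~\ref{sec:congr} we may therefore take $M_j$ and $D_j$ diagonal. From now on $i$ runs over the phases of all subdomains, and a term with index $i$ is evaluated on the subdomain of that phase. Thus
\[
a(\bs v,\bs v)=\sum_i\mu_i\|\e(\bs v_i)\|^2+d_i\|\bs v_i\|^2,\qquad\mu_i,d_i\ge0,\quad\mu_i+d_i>0 .
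\]

The next lemma is a variant of the results of Zulehner \cite{Z}, arranged so that $a$ may be singular. It concerns general spaces and forms.

\begin{lemma}\label{lem:abstract}
Let $a$ and $c$ be symmetric positive semidefinite forms on Hilbert spaces $V$ and $Y$, and let $b$ be a bilinear form with $\|y\|_Y^2=c(y,y)+\|b(\cdot,y)\|_{V^*}^2$. Suppose that
\[
a(v,v)\le\|v\|_V^2\le C_0\,\cE(v),\qquad \cE(v):=a(v,v)+\sup_{y\in Y}\big(2b(v,y)-c(y,y)\big).
\]
Then the operator $\cA$ of \eqref{eq:weak} is an isomorphism from $V\times Y$ to its dual, $\|\cA\|\le2$, and $\|\cA^{-1}\|$ is bounded in terms of $C_0$ alone.
\end{lemma}
\begin{proof}
The bound on $\cA$ is immediate. Let $Ty\in V$ represent $b(\cdot,y)$. Given $v$, let $\bar y\in Y$ represent $b(v,\cdot)$. Then $b(v-T\bar y,y')=c(\bar y,y')$ for all $y'$, so
\[
\cE(v-T\bar y)=a(v-T\bar y,v-T\bar y)+c(\bar y,\bar y).
\]
Both $\|T\bar y\|_V$ and $c(\bar y,\bar y)^{1/2}$ are at most $\|\bar y\|_Y=\|b(v,\cdot)\|_{Y^*}$. Hence, with $C$ depending on $C_0$,
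\begin{equation}\label{eq:vbound}
\|v\|_V\le C\big(a(v,v)^{1/2}+\|b(v,\cdot)\|_{Y^*}\big).
\end{equation}
Now let $\cA(u,y)=(f,g)$, and let $X$ and $R$ be the norms of $(u,y)$ and $(f,g)$. Then $a(u,u)+c(y,y)=f(u)-g(y)\le RX$. The two equations show that $\|b(\cdot,y)\|_{V^*}$ and $\|b(u,\cdot)\|_{Y^*}$ are at most $R+\sqrt{RX}$. With \eqref{eq:vbound} we get $X\le C(R+\sqrt{RX})$, and so $X\le CR$. Since $\cA$ is symmetric, it is also onto.
\end{proof}

The main work is to make the norm of $b(\cdot,y)$ explicit. For one field on one subdomain write $b(\bs v;\pi,\bs\sigma)=-(\pi,\div\bs v)+\langle\bs\sigma,\bs v\rangle$. Let $P_{\rm RM}$ be the $L^2(\Gamma)$ projection onto $\mathrm{RM}$, and put
\begin{equation}\label{eq:star}
\|\bs\tau\|_{*,\mu,d}^2=\|\bs\tau\|_{[\mu,\gamma]^*}^2+d^{-1}\|P_{\rm RM}\bs\tau\|_\Gamma^2,\qquad\gamma=\sqrt{\mu(\mu+d)}\ge\mu .
\end{equation}

\begin{lemma}\label{lem:one}
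Let $\mu,d>0$, $\pi\in L^2(\Omega)$ and $\bs\sigma\in\bs L^2(\Gamma)$. Let $\beta$ be the supremum of $b(\bs v;\pi,\bs\sigma)/\|\bs v\|_{\mu,d}$ over $\bs H^1(\Omega)$. Then
\[
\beta^2\sim\inf_{r\in H^1(\Omega)}\big\{\mu^{-1}\|\pi-r\|^2+d^{-1}\|\nabla r\|^2+\|\bs\sigma-r\bs n\|_{*,\mu,d}^2\big\}.
\]
If $h^2d\le\mu$, this also holds with the infimum taken over $Q_h(\Omega)$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:dualtrace}
\sup_{\bs v\in\bs H^1}\frac{\langle\bs\tau,\bs v\rangle}{\|\bs v\|_{\mu,d}}\sim\|\bs\tau\|_{*,\mu,d}.
\end{equation}
Take $\ell=\sqrt{\mu/(\mu+d)}$ in \eqref{eq:trace}. The first inequality gives $\|z|_\Gamma\|_{[\mu,\gamma]}^2\lesssim e_{\mu,\mu+d}(z)$. The second shows that the harmonic extension of $g$, multiplied by a cutoff of width $\ell$, has energy $e_{\mu,\mu+d}\lesssim\|g\|_{[\mu,\gamma]}^2$. So $\|\cdot\|_{[\mu,\gamma]}$ is equivalent to the trace norm of $e_{\mu,\mu+d}$. The squared dual norm of the minimum in \eqref{eq:korn} is the sum of the squared dual norms of its two terms. This gives \eqref{eq:dualtrace}.

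For $r\in H^1(\Omega)$, integration by parts yields
\begin{equation}\label{eq:parts}
b(\bs v;\pi,\bs\sigma)=-(\pi-r,\div\bs v)+(\nabla r,\bs v)+\langle\bs\sigma-r\bs n,\bs v\rangle .
\end{equation}
This proves the upper bound for $\beta$. For the lower bound it suffices to find $r$ with
\begin{equation}\label{eq:r}
\mu^{-1}\|\pi-r\|^2+d^{-1}\|\nabla r\|^2\lesssim\beta^2,
\end{equation}
because \eqref{eq:parts} and \eqref{eq:dualtrace} then bound the third term.

If $d\le\mu$, let $r$ be the mean value of $\pi$. There is $\bs v\in\bs H^1_0$ with $\div\bs v=r-\pi$ and $\|\bs v\|_{H^1}\lesssim\|\pi-r\|$, see \cite{GR}. Testing with it gives \eqref{eq:r}.

If $d>\mu$, choose $k$ with $h_k\le\sqrt{\mu/d}<2h_k$. For a vertex $x$ of $\cT_k$ in $\bar\Omega$, let $O_x$ be its star in $\Omega$ and $\pi_x$ the mean of $\pi$ over $O_x$. There is $\bs v_x\in\bs H^1_0(O_x)$ with $\div\bs v_x=\pi_x-\pi$ and $\|\nabla\bs v_x\|\lesssim\|\pi-\pi_x\|_{L^2(O_x)}$. The constant is uniform, since $O_x$ consists of boundedly many shape regular simplices connected through facets. Put $\bs v=\sum_x\bs v_x$ and $A^2=\sum_x\|\pi-\pi_x\|_{L^2(O_x)}^2$. Then $b(\bs v;\pi,\bs\sigma)=A^2$ and $\|\bs v\|_{\mu,d}^2\lesssim(\mu+dh_k^2)A^2\lesssim\mu A^2$. Hence $\mu^{-1}A^2\lesssim\beta^2$. For $r=\sum_x\pi_x\phi_x$ we have
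\[
\pi-r=\sum_x(\pi-\pi_x)\phi_x,\qquad\nabla r=\sum_x(\pi_x-\pi)\nabla\phi_x .
\]
Therefore $\|\pi-r\|+h_k\|\nabla r\|\lesssim A$, and \eqref{eq:r} follows. If $h^2d\le\mu$, then $k\le J$, so $r\in Q_h(\Omega)$.
\end{proof}

For positive weights $\tilde\mu_i,\tilde d_i$ we now define
\begin{equation}\label{eq:norms}
\|\bs v\|_{\bs V}^2=\sum_i\|\bs v_i\|_{\tilde\mu_i,\tilde d_i}^2,\qquad
\|y\|_Y^2=c(y,y)+\|b(\cdot,y)\|_{\bs V^*}^2 .
\end{equation}
For a list $r$ of auxiliary pressures, one for each phase, let
\[
\cN(y,r)=c(y,y)+\sum_i\Big(\tilde\mu_i^{-1}\|\pi_i-r_i\|^2+\tilde d_i^{-1}\|\nabla r_i\|^2+\|\bs\sigma_i-r_i\bs n\|_{*,\tilde\mu_i,\tilde d_i}^2\Big).
\]

\begin{theorem}\label{thm:cont}
Assume \eqref{eq:data}. For any positive weights, $\|y\|_Y^2\sim\inf_r\cN(y,r)$ on $Y$, where $r_i$ ranges over $H^1$. Suppose also that all $M_j,D_j$ are positive definite, that $(\tilde\mu_i,\tilde d_i)=(\mu_i,d_i)$, and that $\|\cdot\|_Y$ is a norm, with completion $\bar Y$. Then $\cA$ is an isomorphism from $\bs V\times\bar Y$ to its dual, and $\|\cA\|$, $\|\cA^{-1}\|$ are bounded by absolute constants.
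\end{theorem}
\begin{proof}
The phases are unconstrained and mutually orthogonal in $\bs V$. So $\|b(\cdot,y)\|_{\bs V^*}^2$ is the sum over $i$ of the quantities $\beta^2$ in Lemma~\ref{lem:one}. The second statement is Lemma~\ref{lem:abstract} with $C_0=1$.
\end{proof}

For small $\tilde d_i$ the function $r_i$ is forced to be nearly constant. In Biot's model, $\|\pi-r\|$ then corresponds to the norm of the mean-value zero part of the total pressure used in \cite{LMW}.

\section{Discretization and construction of the preconditioner}
Let $\bs V_k\subset\bs V$ consist of the fields which are continuous and piecewise quadratic on $\cT_k$ in each subdomain. Let $Y_k$ consist of those $y\in Y$ for which the components of $\pi_j,p_j$ lie in $Q_k(\Omega_j)$, and those of $\bs\sigma_j|_F,q_F$ lie in $Q_k(F)$. The tractions may jump between faces. The discrete operator $\cA_h$ is given by \eqref{eq:weak} on $\bs V_h\times Y_h=\bs V_J\times Y_J$. For the cost estimates, the junction conditions are given as independent equations for the $O(mh^{2-n})$ nodal values on the sets $\pd F$.

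We begin with one field on one subdomain, for which we use the same symbols. The proof extends the arguments of Bercovier--Pironneau \cite{BP} and Verf\"urth \cite{V} to include the traction.

\begin{lemma}\label{lem:TH}
Let $\pi\in Q_k(\Omega)$, let $\bs\sigma|_F\in Q_k(F)^n$ for $F\subset\Gamma$, and put $\bs\tau=\bs\sigma-\pi\bs n$. Then
\begin{equation}\label{eq:weakinfsup}
\|\nabla\pi\|+h_k^{-1/2}\|\bs\tau\|_\Gamma\lesssim\sup_{\bs v\in\bs V_k}\frac{b(\bs v;\pi,\bs\sigma)}{\|\bs v\|}.
\end{equation}
Let $k=J$, $\mu,d>0$ and $h^2d\le\mu$. Then the supremum $\beta_h$ of $b(\bs v;\pi,\bs\sigma)/\|\bs v\|_{\mu,d}$ over $\bs V_h$ satisfies $\beta_h\sim\beta$.
\end{lemma}
\begin{proof}
We have $b(\bs v;\pi,\bs\sigma)=(\nabla\pi,\bs v)+\langle\bs\tau,\bs v\rangle$. Let $\bs v_1$ be the sum of $\phi_x\phi_{x'}(\bs t\cdot\nabla\pi)\bs t$ over the edges $[x,x']$ not contained in $\Gamma$, where $\bs t$ is the unit tangent. Then $\bs v_1\in\bs V_k\cap\bs H^1_0$ and $\|\bs v_1\|\lesssim\|\nabla\pi\|$. By (M), every simplex has $n$ such edges at one vertex. Hence $(\nabla\pi,\bs v_1)\gtrsim\|\nabla\pi\|^2$, which bounds the first term of \eqref{eq:weakinfsup}.

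Extend $\bs\tau|_F$ to $\bs\tau^F\in Q_k(\Omega)^n$ by zero nodal values. Put $\bs v_2=\sum_F\sum_{x\in F}\phi_x\bs\tau^F\in\bs V_k$, where only vertices in the open faces occur. On $F$ its trace is $\bs\tau\sum_{x\in F}\phi_x$. By (M) and scaling,
\begin{equation}\label{eq:v2}
\langle\bs\tau,\bs v_2\rangle\gtrsim\|\bs\tau\|_\Gamma^2,\qquad
h_k^{-1/2}\|\bs v_2\|+h_k^{1/2}\|\nabla\bs v_2\|+\|\bs v_2\|_\Gamma\lesssim\|\bs\tau\|_\Gamma .
\end{equation}
Testing with $\bs v_2$ and using the bound for $\nabla\pi$ completes the proof of \eqref{eq:weakinfsup}.

If $h^2d\le\mu$, then $\|\bs v\|_{\mu,d}\lesssim\mu^{1/2}h^{-1}\|\bs v\|$ on $\bs V_h$. So \eqref{eq:weakinfsup} gives
\[
h\|\nabla\pi\|+h^{1/2}\|\bs\tau\|_\Gamma\lesssim\mu^{1/2}\beta_h .
\]
For $\bs v\in\bs H^1$ let $\bs v_h$ be its $L^2$ projection onto $Q_h(\Omega)^n$. This projection is $H^1$-stable and reproduces rigid motions. By Korn's inequality and \eqref{eq:trace},
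\[
\|\bs v_h\|_{\mu,d}\lesssim\|\bs v\|_{\mu,d},\qquad
h^{-1}\|\bs v-\bs v_h\|+h^{-1/2}\|\bs v-\bs v_h\|_\Gamma\lesssim\|\e(\bs v)\| .
\]
Writing $\bs v=\bs v_h+(\bs v-\bs v_h)$ gives $b(\bs v;\pi,\bs\sigma)\lesssim\beta_h\|\bs v\|_{\mu,d}$.
\end{proof}

Quasi-static solids have $d_i=0$ and Darcy fluxes have $\mu_i=0$, so the weights cannot always be the coefficients themselves. Let $\cE_k$ be the functional $\cE$ of Lemma~\ref{lem:abstract} with the supremum taken over $Y_k$. Let $\delta$ be the largest number in $[0,1]$ such that
\[
\delta\sum_i\mu_i\|\bs v_i\|^2\le\cE_0(\bs v),\qquad\bs v\in\bs V_0 .
\]
It is found from an eigenvalue problem of size $O(m)$. For the rest of the paper the weights are
\begin{equation}\label{eq:weights}
\tilde\mu_i=\mu_i+h^2d_i,\qquad\tilde d_i=d_i+h^2\delta\mu_i .
\end{equation}
They satisfy $h^2\tilde d_i\le\tilde\mu_i$. They enter the norms and the preconditioner, but not $\cA_h$.

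\begin{lemma}\label{lem:delta}
Assume \eqref{eq:data}, and let $\cA_h$ be nonsingular. Then $\delta>0$, and $a(\bs v,\bs v)\le\|\bs v\|_{\bs V}^2\lesssim\cE_J(\bs v)$ on $\bs V_h$.
\end{lemma}
\begin{proof}
The functional $\cE_0$ is a quadratic form on a subspace of $\bs V_0$ and is infinite elsewhere. So $\delta>0$ if $\cE_0$ vanishes only at zero. Let $\cE_0(\bs v)=0$. Then $a(\bs v,\bs v)=0$, so every $\bs v_i$ is a rigid motion, and $b(\bs v,y)=0$ for all $y\in Y_0$.

For $\eta\in W_F$ and $\phi\in Q_0(F)\cap H^1_0(F)$ there is $y\in Y_0$ with $\xi_F=\phi\eta$ and $\xi=0$ on the other faces. Therefore the affine function $\sum_i\bs\sigma_i(\eta)\cdot\bs v_i$ on $F$ is orthogonal to all such $\phi$, and it vanishes by (M). As $\div\bs v_i=0$, we get $b(\bs v,y)=0$ for all $y\in Y_h$. Thus $\cA_h(\bs v,0)=0$, and $\bs v=0$.

Next consider one field. By \eqref{eq:weakinfsup} with $k=0$, a functional $b(\cdot\,;\pi,\bs\sigma)$ of level $0$ which vanishes on $\bs V_0$ vanishes on $\bs H^1$. These functionals form a finite dimensional space. Hence there is a bounded, parameter-free projection $\Pi:\bs H^1(\Omega)\to\bs V_0$ which preserves all of them. It reproduces rigid motions, so
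\[
\|\e(\Pi\bs v)\|+\|\bs v-\Pi\bs v\|\lesssim\|\e(\bs v)\|,\qquad\|\Pi\bs v\|\lesssim h^{-1}\|\bs v\|,\qquad\bs v\in\bs V_h .
\]
Apply $\Pi$ to every phase. Since $Y_0\subset Y_h$, we have $\cE_0(\Pi\bs v)\lesssim h^{-2}\cE_J(\bs v)$, and thus
\[
h^2\delta\sum_i\mu_i\|\bs v_i\|^2\lesssim h^2\cE_0(\Pi\bs v)+a(\bs v,\bs v)\lesssim\cE_J(\bs v).
\]
Finally $h^2d_i\|\e(\bs v_i)\|^2\lesssim d_i\|\bs v_i\|^2$ by the inverse inequality.
\end{proof}

\begin{theorem}\label{thm:disc}
Assume \eqref{eq:data} and {\rm(M)}, and let $\cA_h$ be nonsingular. In the norms \eqref{eq:norms} with the weights \eqref{eq:weights}, $\|\cA_h\|\le2$ and $\|\cA_h^{-1}\|\lesssim1$. Moreover $\|y\|_Y^2\sim\min_r\cN(y,r)$ on $Y_h$, where each $r_i$ ranges over $Q_h$.
\end{theorem}
\begin{proof}
The expression $c(y,y)+\|b(\cdot,y)\|_{\bs V_h^*}^2$ defines a norm on $Y_h$, because $\cA_h$ is nonsingular. By Lemma~\ref{lem:TH} it is equivalent to $\|y\|_Y^2$. Lemma~\ref{lem:delta} verifies the hypothesis of Lemma~\ref{lem:abstract} on $\bs V_h\times Y_h$. The last statement follows from Lemma~\ref{lem:one}.
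\end{proof}

\begin{rmk}
The method is conforming. So if the exact solution lies in $\bs V\times\bar Y$, the discrete solution is uniformly quasi-optimal in these norms. The norms depend on $h$ through \eqref{eq:weights}. They are equivalent to the mesh-independent norms of Theorem~\ref{thm:cont} when $h^2D_j\le M_j$ and $h^2M_j\le D_j$.
\end{rmk}

We keep the hypotheses of Theorem~\ref{thm:disc} from now on. Example~\ref{eg:vector} gives a preconditioner for $\|\cdot\|_{\bs V}^2$, and it remains to treat $\cN$. In one subdomain put $z=(r,p)$. Completing the square in $\pi$ gives
\[
\binom{\pi}{p}\cdot S\binom{\pi}{p}+\sum_i\tilde\mu_i^{-1}(\pi_i-r_i)^2=\pi'\cdot\hat M\pi'+z\cdot\hat Sz,\qquad\pi'=\pi-Uz,
\]
with constant matrices $U$, $\hat M>0$ and $\hat S\ge0$. The gradient terms of $\cN$ in the subdomain are $(\hat K\nabla z,\nabla z)$, where $\hat K=\diag((\tilde d_i^{-1})_i,K)$.

The matrix $\hat K+\hat S$ is positive definite. Indeed, a null vector has $r=0$, $Kp=0$ and $S\binom0p=0$, and its product with an interior hat function lies in the kernel of $\cA_h$. By Section~\ref{sec:congr} there are coordinates $z_l$ in which $\hat K=\diag(\kappa_l)$ and $\hat S=\diag(s_l)$. Let $l$ run over these coordinates in all subdomains. The volume terms of $\cN$ are then exactly
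\begin{equation}\label{eq:bulk}
\sum_j(\hat M_j\pi_j',\pi_j')+\sum_le_{\kappa_l,s_l}(z_l).
\end{equation}

The functions $z_l$ are still coupled through their traces. In Lemma~\ref{lem:fast} we construct a parameter-free linear extension $E:Q_h(\Gamma)\to Q_h(\Omega)$ with $\|\nabla Eg\|\lesssim|g|_{1/2}$. We adapt it to $e_{\kappa,s}$ by a cutoff $\chi$ of width $\ell$. If $\kappa\ge s$, let $\ell=1$ and $\chi=1$. Otherwise let $k\le J$ be the largest index with $sh_k^2\ge\kappa$, let $\ell=h_k$, and let $\chi$ be the sum of the level $k$ hat functions of the vertices on $\Gamma$. Put $E_{\kappa,s}g=I_h(\chi Eg)$, where $I_h$ is nodal interpolation.

\begin{lemma}\label{lem:ext}
Let $\kappa,s\ge0$, $\kappa+s>0$, $z^0\in Q_h(\Omega)\cap H^1_0$ and $g\in Q_h(\Gamma)$. Then
\[
e_{\kappa,s}(z^0+E_{\kappa,s}g)\sim e_{\kappa,s}(z^0)+\|g\|_{[\kappa,s\ell]}^2 .
\]
\end{lemma}
\begin{proof}
In all cases $s\ell^2\le4\kappa$ or $\ell=h$. So \eqref{eq:trace} and the inverse inequality give $\|z|_\Gamma\|_{[\kappa,s\ell]}^2\lesssim e_{\kappa,s}(z)$ on $Q_h(\Omega)$. By the triangle inequality it remains to show that $e_{\kappa,s}(E_{\kappa,s}g)\lesssim\|g\|_{[\kappa,s\ell]}^2$.

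On piecewise quadratics, $I_h$ is stable in $L^2$ and in the $H^1$ seminorm. Also $\kappa|\nabla\chi|^2\lesssim s$. With \eqref{eq:trace} this gives
\[
e_{\kappa,s}(E_{\kappa,s}g)\lesssim\kappa\|\nabla Eg\|^2+s\|Eg\|_{L^2(\Omega^\ell)}^2\lesssim(\kappa+s\ell^2)|g|_{1/2}^2+s\ell\|g\|_\Gamma^2 .
\]
If $s\ell^2\le4\kappa$ we are done. If $\ell=h$, we use $h|g|_{1/2}^2\lesssim\|g\|_\Gamma^2$.
\end{proof}

The \emph{skeleton data} of a discrete pair $(y,r)$ is $\zeta=(\zeta_F)_F$, where $\zeta_F$ consists of $\xi_F$ and the traces on $F$ of the adjacent $r_i$. Let $Z_h$ be the space of all such data. The values of $\zeta_F$ lie in the space $\hat W_F$ obtained from $W_F$ by adding the $r$ components freely. Define
\begin{equation}\label{eq:skel}
\cS(\zeta)=\sum_l\|z_l\|_{[\kappa_l,s_l\ell_l]}^2+\sum_i\|\bs\sigma_i-r_i\bs n\|_{*,\tilde\mu_i,\tilde d_i}^2+\sum_Fc_F(\xi_F).
\end{equation}
Write $z_l=z_l^0+E_{\kappa_l,s_l}(z_l|_\Gamma)$. The map $(y,r)\mapsto(\pi',z^0,\zeta)$ is a linear bijection, since the constraints of $Y_h$ involve only $\zeta$. By \eqref{eq:bulk} and Lemma~\ref{lem:ext},
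\begin{equation}\label{eq:split}
\cN(y,r)\sim\sum_j(\hat M_j\pi_j',\pi_j')+\sum_le_{\kappa_l,s_l}(z_l^0)+\cS(\zeta).
\end{equation}
The form $\cN$ is positive definite by Theorem~\ref{thm:disc}, and hence so is $\cS$.

Let $\cR$ be the map $(\pi',z^0,\zeta)\mapsto y$. Let $\mathbb D_j$ be the inverse diagonal of the mass matrix of $Q_h(\Omega_j)$, and let $B_Z$ be the preconditioner for $\cS$ from Theorem~\ref{thm:skel} below. Our preconditioner is
\begin{equation}\label{eq:B}
\cB_h=\begin{pmatrix}\diag_i\big(B^V_{\tilde\mu_i,\tilde d_i}\big)&0\\[2pt]
0&\cR\,\diag\big((\hat M_j^{-1}\otimes\mathbb D_j)_j,\ (B^D_{\kappa_l,s_l})_l,\ B_Z\big)\,\cR^*\end{pmatrix}.
\end{equation}

\begin{theorem}\label{thm:main}
Let the meshes satisfy {\rm(M)}, let the coefficients satisfy \eqref{eq:data}, and let $\cA_h$ be nonsingular. The subspaces $W_F$, the junction conditions and the number of fields are arbitrary. Then $\cB_h$ is symmetric positive definite and
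\[
\cond(\cB_h\cA_h)\le C .
\]
It can be set up in $Cm^3N$ and applied in $Cm^2N$ arithmetic operations. The constant $C$ depends only on the partition and on $\cT_0$.
\end{theorem}
\begin{proof}
The first block is a preconditioner for $\|\cdot\|_{\bs V}^2$ by Example~\ref{eg:vector}. By \eqref{eq:aux}, \eqref{eq:split}, Example~\ref{eg:scalar} and Theorem~\ref{thm:skel}, the second block is a preconditioner for $\min_r\cN(y,r)$. Theorem~\ref{thm:disc} now gives the bound on the condition number.

Apart from $B_Z$, an application consists of $O(m)$ scalar preconditioners, extensions and transposed extensions, and of products with matrices of size $O(m)$ at the nodes. These matrices and $\delta$ cost $O(m^3)$ to compute. A basis for the nodal values admitted on the sets $\pd F$ costs $O((mh^{2-n})^3)=O(m^3N)$ to compute, and $O((mh^{2-n})^2)$ to apply. The cost of $B_Z$ is given in Theorem~\ref{thm:skel}.
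\end{proof}

\begin{rmk}
The same $\cB_h$ works if $a$ and $c$ are replaced by spectrally equivalent symmetric forms, with a bound that also depends on the equivalence constants. Indeed, $\cE$ and the norms in Lemma~\ref{lem:abstract} then change by bounded factors. This covers, for example, variation of $M_j$ and $K_j$ by a bounded factor within a subdomain, and bounded anisotropy.
\end{rmk}

\section{A preconditioner for the skeleton form $\cS$}
The form \eqref{eq:skel} contains norms of orders $\pm1/2$ on the closed surfaces $\Gamma_j$, norms of orders $0$ and $1$ on the faces, and rigid motion terms. They act on different linear combinations of the components of $\zeta$, with unrelated weights. We will decompose all components by the same scalar operator, which acts face by face and is stable in each of these norms.

Fix $\Gamma=\Gamma_j$. For each vertex $x\in\Gamma$ of level $k$ choose a facet of $\Gamma$ containing $x$. If $x$ lies in an open face, make the same choice for both adjacent subdomains. Let $\theta_x$ be the facet bubble times the affine function for which $\langle g,\theta_x\rangle=g(x)$ whenever $g$ is affine on the facet. Define
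\[
R_kg=\sum_x\langle g,\theta_x\rangle\phi_x,\qquad
L_kg=\sum_x\frac{\langle g,\phi_x\rangle}{\langle1,\phi_x\rangle}\phi_x,\qquad
P_k=R_k+L_k(I-R_k).
\]
Then $P_k$ is a local, $L^2$-bounded projection onto $Q_k(\Gamma)$. It preserves integrals, because $L_k$ does. The range of its adjoint consists of continuous piecewise polynomials of bounded degree.

For a vertex $x$ of level $k$, $1\le k\le J$, put
\[
T_xg=(P_k-P_{k-1})\big(\phi_x\,(g-P_{k-1}g)\big).
\]
The operators $T_x$ of level $k$ sum to $P_k-P_{k-1}$. Each is $L^2$-bounded, annihilates $Q_{k-1}(\Gamma)$, and maps into functions with integral zero. Let $\omega_x$ be the closed patch made of a fixed number of layers of level $k$ facets around $x$. We take this number so large that $\omega_x$ contains the supports of all functions $\phi$ and $\theta$ contributing to $T_x$.

Choose an orthonormal basis $\{\psi_\nu\}$ of the range of $T_x$, which has bounded dimension. Put $\tilde\psi_\nu=T_x^*\psi_\nu$ and $h_\nu=h_k$. Collecting all vertices and levels, we get
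\begin{equation}\label{eq:expand}
P_Jg=P_0g+\sum_\nu\langle g,\tilde\psi_\nu\rangle\psi_\nu .
\end{equation}
Both $\psi_\nu$ and $\tilde\psi_\nu$ are continuous piecewise polynomials supported in $\omega_x$, with integral zero and $L^2$ norm $\lesssim1$. Moreover $\tilde\psi_\nu$ is orthogonal to all affine functions. Let $I_F$ be the set of indices with $\omega_x\subset F$. For these, $T_x$ is the same for both subdomains adjacent to $F$, and we choose the same basis.

\begin{lemma}\label{lem:atoms}
Let $(\varphi_\nu)$ be either of the families $(\psi_\nu)$ and $(\tilde\psi_\nu)$. Let $\kappa,\gamma\ge0$ and $w_\nu=\kappa h_\nu^{-1}+\gamma$. Then
\begin{equation}\label{eq:pos}
\Big\|\sum c_\nu\varphi_\nu\Big\|_{[\kappa,\gamma]}^2\lesssim\sum w_\nu c_\nu^2,\qquad
\sum w_\nu\langle g,\varphi_\nu\rangle^2\lesssim\|g\|_{[\kappa,\gamma]}^2 .
\end{equation}
If $\gamma>0$, then
\begin{equation}\label{eq:neg}
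\Big\|\sum c_\nu\varphi_\nu\Big\|_{[\kappa,\gamma]^*}^2\lesssim\sum w_\nu^{-1}c_\nu^2,\qquad
\sum w_\nu^{-1}\langle g,\varphi_\nu\rangle^2\lesssim\|g\|_{[\kappa,\gamma]^*}^2 .
\end{equation}
With sums over $I_F$,
\begin{equation}\label{eq:h1}
\Big\|\nabla_F\sum c_\nu\psi_\nu\Big\|_{L^2(F)}^2\lesssim\sum h_\nu^{-2}c_\nu^2,\qquad
\sum h_\nu^{-2}\langle g,\tilde\psi_\nu\rangle^2\lesssim\|\nabla_Fg\|_{L^2(F)}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\|\cdot\|_t$, $|t|\le1$, be the Hilbert scale generated by $H^1(\Gamma)\subset L^2(\Gamma)$. Let $v_k$ be the part of $\sum c_\nu\varphi_\nu$ of level $k$, and $A_k$ the Euclidean norm of its coefficients. The supports on one level have bounded overlap. The inverse inequality gives $\|v_k\|_1\lesssim h_k^{-1}A_k$. The vanishing integrals and Poincar\'e's inequality on the patches give $\|v_k\|_{-1}\lesssim h_kA_k$. By interpolation,
\begin{equation}\label{eq:level}
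\|v_k\|_t\lesssim h_k^{-t}A_k
\end{equation}
for $|t|\le1$. Hence, for $|t|\le1/2$ and $k\le k'$,
\[
|(v_k,v_{k'})_t|\le\|v_k\|_{t+1/4}\|v_{k'}\|_{t-1/4}\lesssim2^{-(k'-k)/4}\,(h_k^{-t}A_k)(h_{k'}^{-t}A_{k'}).
\]
Summation gives $\|\sum c_\nu\varphi_\nu\|_t^2\lesssim\sum h_\nu^{-2t}c_\nu^2$. The dual of this estimate for $-t$ is $\sum h_\nu^{-2t}\langle g,\varphi_\nu\rangle^2\lesssim\|g\|_t^2$, and here we may subtract a constant from $g$. The cases $t=0$ and $t=1/2$ give \eqref{eq:pos}. The estimates \eqref{eq:neg} are the duals of \eqref{eq:pos}.

For \eqref{eq:h1} we use the scale $H^t(\R^{n-1})$ on the plane of $F$. For the piecewise linear functions $\psi_\nu$, the inverse inequality gives \eqref{eq:level} for $0\le t\le5/4$. For the functions $\tilde\psi_\nu$, orthogonality to affine functions and the Bramble--Hilbert lemma give \eqref{eq:level} for $-2\le t\le0$. So the summation above applies to the first family with $t=1$ and to the second with $t=-1$. We dualize the second estimate, and apply it to an $H^1$ extension from $F$ of $g$ minus its mean.
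\end{proof}

The rigid motion terms in \eqref{eq:star} can have arbitrarily large weights. We remove them by a correction of rank $n$ on each face. By (M) there is a fixed linear map $\Theta_F:L^2(F)\to Q_0(F)\cap H^1_0(F)$ which depends only on the moments of its argument against affine functions, and which preserves these moments. Put
\[
\psi_\nu^\circ=\psi_\nu-\Theta_F\psi_\nu,\qquad\nu\in I_F .
\]
These functions lie in $Q_h(F)\cap H^1_0(F)$ and are orthogonal to affine functions.

\begin{lemma}\label{lem:corr}
The first estimates in \eqref{eq:pos} and \eqref{eq:h1} hold for the family $(\psi_\nu^\circ)_{\nu\in I_F}$. So does the first estimate in \eqref{eq:neg}, if $\gamma\ge\kappa$ and $\gamma>0$.
\end{lemma}
\begin{proof}
Let $v=\sum c_\nu\psi_\nu$. Affine functions on $\R^n$ have traces in $H^{1/2}(\Gamma)$. By the previous proof, $\|\Theta_Fv\|_1^2\lesssim\|v\|_{-1/2}^2\lesssim\sum h_\nu c_\nu^2$. This gives the first two claims. For the third, use $\|\Theta_Fv\|_{[\kappa,\gamma]^*}^2\le\gamma^{-1}\|\Theta_Fv\|_\Gamma^2$ and $h_\nu/\gamma\le2/w_\nu$.
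\end{proof}

The expansion \eqref{eq:expand} also provides computable norms and the extension used in Section 4. Let $\bar g$ be the mean of $g$ over $\Gamma$. Let $E_k:Q_k(\Gamma)\to Q_k(\Omega)$ be the extension by zero nodal values.

\begin{lemma}\label{lem:fast}
Let $g\in Q_h(\Gamma)$, let $\tau|_F\in Q_h(F)$ for all $F\subset\Gamma$, and let $\gamma\ge\kappa>0$. Then
\begin{align}
|g|_{1/2}^2&\sim\|P_0g-\bar g\|_\Gamma^2+\sum_\nu h_\nu^{-1}\langle g,\tilde\psi_\nu\rangle^2,\label{eq:comp1}\\
\|\tau\|_{[\kappa,\gamma]^*}^2&\sim\gamma^{-1}\|P_0^*\tau\|_\Gamma^2+\sum_\nu w_\nu^{-1}\langle\tau,\psi_\nu\rangle^2+\frac{\|\tau\|_\Gamma^2}{\kappa h^{-1}+\gamma}.\label{eq:comp2}
\end{align}
The matrices of the right-hand sides can be applied in $O(h^{1-n})$ operations. The extension
\[
Eg=\bar g+E_0(P_0g-\bar g)+\sum_{k=1}^JE_k(P_k-P_{k-1})g
\]
satisfies $\|\nabla Eg\|\lesssim|g|_{1/2}$. It and its transpose cost $O(N)$.
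\end{lemma}
\begin{proof}
Equivalence \eqref{eq:comp1} follows from \eqref{eq:expand}, \eqref{eq:pos} and
\[
|P_0g|_{1/2}\lesssim\|P_0(g-\bar g)\|_\Gamma\lesssim|g|_{1/2}.
\]
For any $v\in H^{1/2}(\Gamma)$, the expansion \eqref{eq:expand} gives
\[
\langle\tau,v\rangle=\langle P_0^*\tau,v\rangle+\sum_\nu\langle\tau,\psi_\nu\rangle\langle v,\tilde\psi_\nu\rangle+\langle\tau,v-P_Jv\rangle .
\]
Since $P_J$ is a local $L^2$-bounded projection, $(\kappa h^{-1}+\gamma)\|v-P_Jv\|_\Gamma^2\lesssim\|v\|_{[\kappa,\gamma]}^2$. Together with \eqref{eq:pos}, this bounds the left side of \eqref{eq:comp2} by the right side. Conversely, each term on the right is bounded by the left side. For the first term use $\|P_0v\|_{[\kappa,\gamma]}^2\lesssim\gamma\|v\|_\Gamma^2$, and for the second use \eqref{eq:neg}. For the third, test with the scalar version of $\bs v_2$ and use \eqref{eq:v2}.

All inner products above are obtained from moments against polynomials of bounded degree on the facets of all levels. One sweep from the finest level to the coarsest computes these in $O(h^{1-n})$ operations. The transposed sweep has the same cost.

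Put $g_0=P_0g-\bar g$ and $g_k=(P_k-P_{k-1})g$. By scaling and \eqref{eq:comp1},
\[
\sum_k\|\nabla E_kg_k\|^2\lesssim\sum_kh_k^{-1}\|g_k\|_\Gamma^2\lesssim|g|_{1/2}^2 .
\]
For $k\le k'$, the support of $E_{k'}g_{k'}$ fills a fraction $\lesssim2^{k-k'}$ of each simplex of $\cT_k$, and $\nabla E_kg_k$ is constant on that simplex. Hence
\[
|(\nabla E_kg_k,\nabla E_{k'}g_{k'})|\lesssim2^{(k-k')/2}\|\nabla E_kg_k\|\,\|\nabla E_{k'}g_{k'}\|,
\]
and the bound for $E$ follows by summation. The sum defining $E$ is evaluated by successive prolongations.
\end{proof}

Let $\tilde\cS\sim\cS$ be the form obtained by inserting the right-hand sides of \eqref{eq:comp1} and \eqref{eq:comp2} into \eqref{eq:skel}.

We now split $Z_h$. Let $C_1h_k$ bound the diameters of the patches $\omega_x$ of level $k$. Let $Q_\wb(F)$ be spanned by $Q_0(F)$ and by the hat functions on $F$, of all levels $k\le J$, whose vertices lie within $C_1h_k$ of $\pd F$. The number $N_\wb$ of these generators, over all faces, is $O(h^{-1})$ if $n=3$ and $O(J+1)$ if $n=2$. In both cases
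\begin{equation}\label{eq:size}
N_\wb^3+N_\wb\,h^{1-n}\lesssim N .
\end{equation}
The wire basket space $Z_\wb$ consists of those $\zeta\in Z_h$ for which all components of each $\zeta_F$ lie in $Q_\wb(F)$.

Since $F$ is flat, $z_l$, $\bs\tau_i=\bs\sigma_i-r_i\bs n$ and $\xi$ are constant linear functions of the value of $\zeta_F$. For $\nu\in I_F$ and $\eta\in\hat W_F$ put
\begin{equation}\label{eq:symbol}
\begin{split}
\Phi_\nu(\eta)={}&\sum_l(\kappa_lh_\nu^{-1}+s_l\ell_l)\,z_l(\eta)^2+\sum_i\frac{|\bs\tau_i(\eta)|^2}{\tilde\mu_ih_\nu^{-1}+\gamma_i}\\
&+\xi(\eta)\cdot(C_F+h_\nu^{-2}H_F)\,\xi(\eta).
\end{split}
\end{equation}
Here $\gamma_i^2=\tilde\mu_i(\tilde\mu_i+\tilde d_i)$, and the sums run over the subdomains adjacent to $F$. This form has size $O(m)$ and depends only on the face and the level. It is positive definite. Indeed, $\Phi_\nu(\eta)=0$ implies $\cS(\phi\eta)=0$ for any hat function $\phi$ with vertex in $F$.

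For $\zeta_\nu\in\hat W_F$, the function $\psi_\nu^\circ\zeta_\nu$ vanishes on $\pd F$. Extended by zero, it therefore belongs to $Z_h$, whatever the junction conditions are. With sums over all faces and all $\nu\in I_F$, define
\[
\cR_Z\big(\zeta_\wb,(\zeta_\nu)\big)=\zeta_\wb+\sum\psi_\nu^\circ\zeta_\nu,\qquad
B_Z=\cR_Z\,\diag\big(\tilde\cS_\wb^{-1},(\Phi_\nu^{-1})_\nu\big)\,\cR_Z^*,
\]
where $\tilde\cS_\wb$ is the restriction of $\tilde\cS$ to $Z_\wb$.

\begin{theorem}\label{thm:skel}
Under the hypotheses of Theorem~\ref{thm:disc}, $B_Z$ is a preconditioner for $\cS$. It can be set up in $O(m^3N)$ and applied in $O(m^2h^{1-n})$ operations.
\end{theorem}
\begin{proof}
Write $C_F$ and $H_F$ as sums of positive semidefinite matrices of rank one. Apart from the rigid motion terms, $\cS$ is then a sum of squared scalar norms and seminorms of the types in Lemma~\ref{lem:atoms}. Each is applied to a function which, on every face, is a constant linear combination of the components of $\zeta_F$. The form \eqref{eq:symbol} is the sum of the corresponding weights times the squares of these combinations. So the scalar estimates can be added term by term, and the constants do not depend on the number of terms.

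Let $\zeta'=\sum\psi_\nu^\circ\zeta_\nu$ with arbitrary $\zeta_\nu\in\hat W_F$. The rigid motion terms of $\cS(\zeta')$ vanish, because $\psi_\nu^\circ$ is orthogonal to affine functions. Lemma~\ref{lem:corr}, applied on each of the boundedly many faces, gives
\begin{equation}\label{eq:synth}
\cS(\zeta')\lesssim\sum\Phi_\nu(\zeta_\nu).
\end{equation}
Hence every decomposition $\zeta=\zeta_\wb+\zeta'$ satisfies $\cS(\zeta)\lesssim\tilde\cS(\zeta_\wb)+\sum\Phi_\nu(\zeta_\nu)$.

Conversely, given $\zeta\in Z_h$, put $\zeta_\nu=\int_F\zeta_F\,\tilde\psi_\nu\in\hat W_F$. The second estimates in \eqref{eq:pos}, \eqref{eq:neg} and \eqref{eq:h1} give
\begin{equation}\label{eq:anal}
\sum\Phi_\nu(\zeta_\nu)\lesssim\cS(\zeta).
\end{equation}
We claim that $\zeta_\wb=\zeta-\sum\psi_\nu^\circ\zeta_\nu$ lies in $Z_\wb$. Take a component of $\zeta_F$, extend it to $Q_h(\Gamma_j)$ for an adjacent $j$, and restrict \eqref{eq:expand} to $F$. A term with $\nu\notin I_F$ either vanishes on $F$, or has a connected patch which meets $\pd F$. In both cases its restriction lies in $Q_\wb(F)$. So do the term with $P_0$ and the corrections $\Theta_F\psi_\nu$, which proves the claim.

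By \eqref{eq:synth}, \eqref{eq:anal} and the triangle inequality, $\tilde\cS(\zeta_\wb)\lesssim\cS(\zeta)$. Thus $\cR_Z$ is onto, and \eqref{eq:aux} shows that $B_Z$ is a preconditioner for $\cS$.

It remains to count operations. The formulas defining $\tilde\cS$ make sense on the product of the spaces $Q_h(F)\otimes\hat W_F$, without conditions on the sets $\pd F$. We form the Gram matrix of $\tilde\cS$ for the $O(mN_\wb)$ generators of the spaces $Q_\wb(F)\otimes\hat W_F$. One column requires a prolongation, an application of $\tilde\cS$, and restrictions to all levels. By Lemma~\ref{lem:fast} it costs $O(m^2h^{1-n})$.

The space $Z_\wb$ is cut out by the junction conditions and by the continuity of $p_j$ and $r_i$ across the sets $\pd F$. Imposing these conditions, removing dependent generators and factorizing costs $O(m^3N_\wb^3)$ by dense elimination. By \eqref{eq:size} the total is $O(m^3N)$. An application of $B_Z$ needs multilevel sweeps, $O(h^{1-n})$ products with matrices of size $O(m)$, and $O(m^2N_\wb^2)$ operations for the dense solve. This is $O(m^2h^{1-n})$.
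\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Applications}
We list the data for some models, describing $S$, $C_F$ and $H_F$ by their quadratic forms. Matrices that are not mentioned are zero. In each case Theorem~\ref{thm:main} applies whenever the discrete system is nonsingular. All parameters may jump by arbitrary factors between subdomains, and the examples can be combined in one partition.

\begin{eg}[Biot's model]
Take the data given after \eqref{eq:model}, with $\mu>0$, $0<\lambda\le\infty$, $s_0\ge0$, $\kappa\ge0$ and any $\alpha$. On a clamped face $\bs\sigma$ is unrestricted, and on a traction-free face $W_F$ requires $\bs\sigma=0$. On a sealed face $p$ is unrestricted, and on a drained face $W_F$ requires $p=0$. Two materials are bonded by $W_F=\{\bs\sigma_1+\bs\sigma_2=0,\ p_1=p_2\}$. For piecewise constant coefficients, the restrictions of \cite{LMW} on $\mu$, $\lambda$ and $s_0$ are therefore not needed.
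\end{eg}

\begin{eg}[Multiple networks]
Let $p$ and $\alpha$ be vectors, and take $M=2\mu$, $K=\Delta t\diag(\kappa_a)$ and
\[
S=\lambda^{-1}(\pi-\alpha\cdot p)^2+p\cdot(S_0+\Delta t\,\Xi)p,
\]
where $S_0$ and $\Xi$ are the semidefinite storage and exchange matrices. Each network may have its own Dirichlet, Neumann or Robin condition on each face. Linear thermo-poroelasticity without convection has the same form, with the temperature as one of the potentials.
\end{eg}

\begin{eg}[Biot--Brinkman and dynamic models]
Let $\bs u_0$ be the solid displacement, and let $\bs u_a$ be $\Delta t$ times the flux of network $a$. The total pressure of $\bs u_a$ is the network pressure, and no potentials are needed. The form $S$ is that of the previous example, with $p_a=\pi_a$, and
\[
M=\diag\big(2\mu,\ \nu_a/(\Delta t\,\kappa_a)\big),\qquad D=\diag\big(0,\ 1/(\Delta t\,\kappa_a)\big).
\]
Here $\kappa_a>0$, and $\nu_a\ge0$ are the Brinkman parameters. Inertia adds $\Delta t^{-2}$ times a full density matrix to $D$. No-slip, slip and friction conditions can be chosen separately for each phase.
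\end{eg}

\begin{eg}[Stokes--Biot and Stokes--Darcy]
Let $\Omega_1$ contain an incompressible fluid of viscosity $\mu_f$, and let $\bs u_1$ be $\Delta t$ times its velocity. Then $M_1=2\mu_f/\Delta t$ and $S_1=0$. Let $\Omega_2$ be a Biot medium. On the interface take
\[
W_F=\{\bs\sigma_1+\bs\sigma_2=0,\ \bs\sigma_1\cdot\bs n_1=p_2\},\qquad
C_F=\varsigma\,|\bs\sigma_1-(\bs\sigma_1\cdot\bs n_1)\bs n_1|^2,
\]
with $\varsigma\ge0$. This gives balance of stress, conservation of mass and the Beavers--Joseph--Saffman law. The interface may have corners, and it may meet any type of boundary. Omitting the solid phase and the condition on $\bs\sigma_2$ gives the Stokes--Darcy system.
\end{eg}

\begin{eg}[Fractures]
Let $F$ be a fluid-filled fracture with pressure $q$ between two Biot media. Take $W_F=\{\bs\sigma_1=q\bs n_1,\ \bs\sigma_2=q\bs n_2\}$ and
\[
C_F=t_1(p_1-q)^2+t_2(p_2-q)^2+s_Fq^2,\qquad H_F=\kappa_Fq^2,
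\]
with nonnegative coefficients. Continuity of $q$ where fractures intersect is a junction condition.
\end{eg}

\section{Conclusion}
The total pressure of \cite{LMW} extends to a general method. Once every phase has its own total pressure and traction, a system satisfying \eqref{eq:data} reduces to scalar reaction--diffusion problems and one skeleton form. On a fixed polyhedral partition, with uniformly refined meshes satisfying (M), this gives a preconditioner of linear cost for every nonsingular discrete system of the class. One bound on the condition number holds for all coefficients, all face laws and any number of fields.

The analysis is in exact arithmetic. We report no numerical experiments, so the practical size of the constants is not known. Nonsymmetric terms, unbounded anisotropy, unbounded variation of the coefficients within a subdomain, and meshes without a refinement hierarchy are not covered.

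\end{document}
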